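\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\rl}{\underline{\rho}}
\newcommand{\rh}{\bar{\rho}}
\newcommand{\Sgn}{\operatorname{Sgn}}

\begin{document}

\title{Sweep Coverage with Workload Memory: Sharper Time-Error Bounds and an Order-Optimal Partition Law for Rectangles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the excess time $\Delta T$ that $n$ agents need when they partition an uncertain region with moving bars while sweeping it. The workload density is continuous and lies between positive bounds, and sweeping is assumed to lag partitioning. For collision-free runs of Zhai's linear partition law, we bound $\Delta T$ by a transient plus a term of order $n$, where the energy method gives order at least $n^2$. On rectangles with a balanced start and large gain, we determine the worst-case error up to an absolute constant. We then show that a sufficiently fast nearest-neighbor relay law achieves $\Delta T=0$ without collisions, provided that the side boundaries vary little over one bar length. On rectangles, we find the exact bar speed needed for zero error by laws that choose their initial positions but do not know the length of the region. For speeds at most one twelfth of this threshold, and rectangles at least two bars long, we determine the minimax error over all causal laws up to an absolute constant.
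\end{abstract}

\section{Introduction}

A team of robots that shares a coverage task finishes when its most heavily loaded member does. Dividing the environment well is therefore a basic problem of cooperative control. Gage \cite{gage} distinguished blanket, barrier and sweep coverage, and distributed partition rules for a fixed environment have been developed in the plane \cite{cortes04} and on the line \cite{leonard}. Sweeping an uncertain region adds a difficulty: workload is discovered gradually, and old parts of the partition cannot be revised.

Zhai and Hong \cite{zh13} treated this problem stripe by stripe and estimated the difference $\Delta T$ between the actual and optimal sweep times. A discrete-time version appears in \cite{z14}. The closest work to ours is that of Zhai \cite{z17}, later published with Xiao and Chen \cite{zxc}. There the subregions are traced by short moving bars, each driven by the difference between the accumulated workloads of two neighbors. Theorem 3.2 of \cite{z17} bounds $\Delta T$ by means of a quadratic energy. The accompanying condition for collision avoidance forces the gain to tend to zero as the region becomes longer. Later work uses the same linear feedback in fixed annular regions \cite{zf22,z26}. We know of no earlier lower bound or zero-error guarantee for the model of \cite{z17}.

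We keep this model, including its assumption that sweeping lags partitioning. Our contributions are the following.
\begin{enumerate}
\item For collision-free runs of the linear law, we reduce the persistent part of the error bound from order at least $n^2$ to order $n$, with the best possible coefficient (Theorems \ref{th:main} and \ref{th:sharp}). The comparison is with a repaired form of \cite[Theorem 3.2]{z17}, because the printed form omits a factor (Remark \ref{rem:compare}).
\item We give a condition for collision avoidance that does not involve the length of the region. For rectangles with a fixed density contrast and a nearly balanced start, the required gain has order $n^2$ (Theorem \ref{th:coll}).
\item A sufficiently fast nearest-neighbor relay law attains $\Delta T=0$ when the side boundaries vary little over one bar length (Theorem \ref{th:zero}).
\item On rectangles, we give a collision-free nearest-neighbor law for every speed limit (Theorem \ref{th:relay}). From a balanced start, it reaches zero error at the least speed possible for a law that does not know the length. At low speeds on long rectangles, its worst-case error is within an absolute factor of that of the best centralized causal law (Theorem \ref{th:opt}).
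\end{enumerate}

Several tools are borrowed. Comparing sums of the largest coordinates is a discrete form of parabolic symmetrization \cite{bandle} and is close to the method of Lov\'asz and Simonovits \cite{ls}. Sign feedback is known to give finite-time consensus \cite{cortes06} and exact average tracking \cite{ccr}, and our switching variable follows standard sliding-mode design \cite{utkin}. Monotonicity of the least workload was used to exclude collisions in a fixed region in \cite{zf22}. In the present model that argument is not enough, since two bars can meet while the workload recorded between their trajectories is positive.

Section \ref{sec:prob} describes the model and the control laws. Section \ref{sec:result} contains the results and proofs. Section \ref{sec:num} evaluates the bounds in an example, and Section \ref{sec:con} concludes.

\section{Problem Formulation}\label{sec:prob}

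Let $\Omega=\{(x,y):0\le y\le l,\ g_a(y)\le x\le g_b(y)\}$, where $g_a,g_b$ are smooth and $0<W_0\le g_b-g_a\le W$. By \emph{the rectangle} we mean $[0,W]\times[0,l]$. There are $n\ge2$ agents, each sweeping workload at rate $\sigma$.

\begin{assum}\label{as:rho}
The workload density $\rho$ is continuous, and $\rl\le\rho\le\rh$ for constants $0<\rl<\rh$.
\end{assum}

All densities below satisfy this assumption. Write $\Lambda=\rh/\rl$ and $\delta=1-1/\Lambda$. For $1\le i<n$, bar $i$ is the segment $\{x_i(t)\}\times[vt,vt+\epsilon]$, where $0<\epsilon<l$ and
\[
\dot x_i=u_i,\qquad 0\le t\le T_p=(l-\epsilon)/v.
\]
At time $t$, the boundary between subregions $i$ and $i+1$ is $X_i(y)=x_i(\min\{y/v,t\})$. With $X_0=g_a$ and $X_n=g_b$, the workloads and their deviations are
\[
m_i(t)=\int_0^{vt+\epsilon}\!\!\int_{X_{i-1}(y)}^{X_i(y)}\rho\,dx\,dy,
\qquad \bar m=\frac1n\sum_{i=1}^n m_i,\qquad z_i=m_i-\bar m.
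\]
As in \cite[Remark 3.3]{z17}, we assume that no agent runs out of work before $T_p$. The optimal sweep time is $\bar m(T_p)/\sigma$, so
\begin{equation}\label{dT}
\Delta T=\frac1\sigma\max_i z_i(T_p).
\end{equation}
All our statements about $\Delta T$ concern this quantity.

We call $[vt,vt+\epsilon]$ the \emph{window}. Split $m_i=c_i+w_i$, where $c_i$ lies below the window and $w_i$ lies in it. Let $b_i$ and $f_i$ be the integrals of $\rho$ across subregion $i$ at heights $vt$ and $vt+\epsilon$, respectively, and let $F=\sum_i f_i$. Differentiation gives
\begin{equation}\label{dyn}
\dot c_i=vb_i,\qquad \dot m_i=vf_i+a_iu_i-a_{i-1}u_{i-1},\qquad \dot{\bar m}=\frac{vF}{n},
\end{equation}
where $a_i=\int_{vt}^{vt+\epsilon}\rho(x_i,y)\,dy\ge\epsilon\rl$ for $1\le i<n$. The terms $a_0u_0$ and $a_nu_n$ are zero, because the side boundaries are fixed curves.

\begin{defn}
The clearances are $\gamma_1=x_1-\max g_a$, $\gamma_n=\min g_b-x_{n-1}$, and $\gamma_i=x_i-x_{i-1}$ for $1<i<n$, with the extrema taken over the window. A run is \emph{collision-free} if all clearances remain positive. They are always assumed positive at $t=0$.
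\end{defn}

The \emph{linear law} of \cite{z17} is
\begin{equation}\label{lin}
u_i=\kappa(m_{i+1}-m_i),\qquad \kappa>0.
\end{equation}
We also consider \emph{relay laws}
\begin{equation}\label{relay}
u_i\in U\,\Sgn(q_{i+1}-q_i),\qquad \Sgn(0)=[-1,1],
\end{equation}
where $U>0$ and $q_i$ is a number known to agent $i$. The simplest choice is $q_i=m_i$. On the rectangle we also use
\begin{equation}\label{q}
q_i(t)=p_i(t)-p_i(0),\qquad p_i=m_i+\beta\gamma_i,\qquad\beta\ge0.
\end{equation}
The term $\beta\gamma_i$ charges an agent in advance for the width of its subregion. Table \ref{tab} summarizes the procedure.

\begin{table}[ht]
\caption{Sweep coverage with a relay law, for agent $i$.}\label{tab}
\centering
\begin{tabular}{l}\hline
1: \textbf{while} $t\le T_p$\\
2: \quad Update $q_i$ and send it to agent $i-1$ if $i>1$\\
3: \quad If $i<n$, receive $q_{i+1}$ and move bar $i$ by (\ref{relay})\\
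4: \quad Sweep subregion $i$ at rate $\sigma$\\
5: \textbf{end while}\\
6: Sweep what remains of subregion $i$\\ \hline
\end{tabular}
\end{table}

In the state $(x,c)$, the linear law gives a differential equation that is Lipschitz in the state. A relay law gives an upper semicontinuous differential inclusion with compact convex values, so it has local absolutely continuous solutions \cite{filippov}. In both cases solutions continue while the clearances stay bounded away from zero. Our results hold for every solution.

\begin{defn}
A \emph{causal law with speed limit $U$} assigns to each density a collision-free run, including its initial positions, with $|u_i|\le U$. The run on $[0,t]$ may depend on $\rho$ only through its values on $y\le vt+\epsilon$. The law may be centralized and may use all parameters, including $l$. It is \emph{length-independent} if it is defined on $[0,W]\times[0,\infty)$ and is simply stopped at $T_p$.
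\end{defn}

\section{Main Results}\label{sec:result}

Let $H=\sum_i z_i^2$ and $\alpha=\kappa\epsilon\rl$. Let $L$ be the Laplacian of the path on $n$ vertices. Its nonzero eigenvalues are $\lambda_j=4\sin^2\frac{j\pi}{2n}$, $1\le j<n$, with orthonormal eigenvectors $\phi_j(i)=\sqrt{2/n}\cos\frac{j\pi(2i-1)}{2n}$. Define
\[
K_n(\tau)=\frac2n\sum_{j=1}^{n-1}\cos^2\!\Big(\frac{j\pi}{2n}\Big)e^{-\lambda_j\tau},
\qquad C_n=\frac{(n-1)(2n-1)}{6n}<\frac{n-1}{3}.
\]
We begin with four lemmas. We repeatedly use the following fact. At almost every time, the derivative of a maximum or minimum of finitely many absolutely continuous functions equals the derivative of each function that attains it.

\begin{lemma}\label{lem:comp}
Let $\Phi=F-n\min_i f_i$. Under (\ref{lin}), up to the first collision,
\[
\max_i|z_i(t)|\le\sqrt{\tfrac{n-1}{n}H(0)}\;e^{-\alpha\lambda_1t}
+v\int_0^tK_n(\alpha(t-s))\,\Phi(s)\,ds.
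\]
\end{lemma}

\begin{proof}
Let $P_k=\max_{|A|=k}\sum_{i\in A}z_i$, so $P_0=P_n=0$. Fix $1\le k<n$ and a maximizing set $A$. When we sum (\ref{dyn}) over $A$, the terms from edges inside $A$ cancel. At least one edge joins some $i\in A$ to some $j\notin A$. For every such edge, $z_i-z_j$ is at least the gap between the $k$th and $(k+1)$st largest coordinates. This gap equals $2P_k-P_{k-1}-P_{k+1}\ge0$. Moreover,
\[
\sum_{i\in A}\Big(f_i-\frac Fn\Big)=\sum_{i\notin A}\Big(\frac Fn-f_i\Big)\le\Big(1-\frac kn\Big)\Phi.
\]
Since $\kappa a_i\ge\alpha$, we obtain almost everywhere
\begin{equation}\label{Pk}
\dot P_k\le\alpha(P_{k+1}-2P_k+P_{k-1})+v(1-k/n)\Phi.
\end{equation}

Let $\hat z$ solve $\dot{\hat z}=-\alpha L\hat z+v\Phi\,(e_1-\mathbf 1/n)$, where $e_1$ is the first coordinate vector and $\hat z(0)$ is the decreasing rearrangement of $z(0)$. The sums $\hat P_k=\sum_{i\le k}\hat z_i$ satisfy (\ref{Pk}) with equality, and have the same initial and boundary values as $P_k$. The matrix in (\ref{Pk}) has nonnegative off-diagonal entries, so its exponential is entrywise nonnegative. Hence $P_k\le\hat P_k$. Taking $k=1$ and $k=n-1$ gives $\hat z_n\le z_i\le\hat z_1$ for all $i$.

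The homogeneous part of $\hat z$ has sum zero and norm at most $\sqrt{H(0)}e^{-\alpha\lambda_1t}$. By Cauchy--Schwarz, each coordinate of a zero-sum vector is at most $\sqrt{(n-1)/n}$ times its norm in absolute value. Finally, $|\phi_j(n)|=|\phi_j(1)|$, so the first and last coordinates of $e^{-\tau L}(e_1-\mathbf 1/n)$ are at most $K_n(\tau)$ in absolute value. Variation of constants gives the claim.
\end{proof}

\begin{lemma}\label{lem:kernel}
For every zero-sum vector $g\in\mathbb R^n$,
\begin{equation}\label{green}
\int_0^\infty(e^{-\tau L}g)_1\,d\tau=\sum_{k=1}^{n-1}\Big(1-\frac kn\Big)\sum_{i\le k}g_i.
\end{equation}
Also $\int_0^\infty K_n=C_n$, and $K_n(\tau)\le\min\{\frac{n-1}{n}e^{-\lambda_1\tau},\ \frac12\sqrt{\pi/\tau}\}$.
\end{lemma}

\begin{proof}
The vector $\zeta=\int_0^\infty e^{-\tau L}g\,d\tau$ has sum zero and satisfies $L\zeta=g$. Thus $\zeta_k-\zeta_{k+1}=\sum_{i\le k}g_i$. Substituting into $\zeta_1=\frac1n\sum_i(\zeta_1-\zeta_i)$ proves (\ref{green}). The choice $g=e_1-\mathbf 1/n$ gives $\int_0^\infty K_n=\sum_k(1-k/n)^2=C_n$. The first pointwise bound follows from $K_n(0)=(n-1)/n$. For the second, $\lambda_j\ge4j^2/n^2$ gives $K_n(\tau)\le2\int_0^\infty e^{-4\tau x^2}dx$.
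\end{proof}

Let $\omega$ be the largest oscillation of $g_a$ or $g_b$ over an interval of length $\epsilon$; it is zero for the rectangle. Put $\mu=\min_i m_i(0)$ and $t_1=\mu/(2v\rh W)$.

\begin{lemma}\label{lem:coll}
Suppose that $u_i(m_{i+1}-m_i)\ge0$ for all $i$, and that $\max_i|z_i(t)|\le Z$ at all times $t\ge t_1$ before a collision. If
\begin{equation}\label{safe}
\epsilon\rh\omega<\frac\mu2,\qquad Z+\epsilon\rh\omega<\frac{\epsilon\rl W_0}{4n\Lambda},
\end{equation}
then the clearances are bounded below by a positive constant independent of $l$.
\end{lemma}

\begin{proof}
Consider times before a collision. Within the window, each horizontal section of subregion $i$ has length between $\gamma_i$ and $\gamma_i+\omega$. Consequently
\[
\gamma_i\ge\frac{w_i}{\epsilon\rh}-\omega,\qquad b_i\le\frac{\Lambda w_i}{\epsilon}+\rh\omega.
\]
It suffices to bound $w_i$ below by a constant larger than $\epsilon\rh\omega$.

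Summing (\ref{dyn}) over the agents of least workload shows that $\min_i m_i$ is nondecreasing. Also $c_i(t)\le v\rh Wt$. Therefore $w_i\ge\mu/2$ on $[0,t_1]$.

For $t\ge t_1$, put $\psi_i=\bar m-c_i=w_i-z_i$. By (\ref{dyn}),
\begin{equation}\label{psi}
\dot\psi_i\ge\frac{v\Lambda}{\epsilon}\Big(\frac{\epsilon\rl W_0}{n\Lambda}-\epsilon\rl\omega-Z-\psi_i\Big).
\end{equation}
Furthermore, $\psi_i(t_1)\ge\bar m(0)-\mu/2\ge\bar m(0)/2\ge\epsilon\rl W_0/(2n)$. It follows that
\[
w_i\ge\psi_i-Z\ge\frac{\epsilon\rl W_0}{2n\Lambda}-\epsilon\rl\omega-2Z>\epsilon\rh\omega.\qedhere
\]
\end{proof}

The last lemma concerns the rectangle. For bar $k$, put $\theta=k/n$ and
\[
G_k(x,y)=\int_0^x\rho(s,y)\,ds-\theta\int_0^W\rho(s,y)\,ds,\qquad E_k=\sum_{i\le k}z_i.
\]
Then
\begin{equation}\label{E}
E_k(t)=\int_0^{vt+\epsilon}G_k(X_k(y),y)\,dy,\qquad \dot E_k=vG_k(x_k,vt+\epsilon)+a_ku_k.
\end{equation}
Define
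\[
A_k^+=\theta\rh+(1-\theta)\rl,\quad A_k^-=\theta\rl+(1-\theta)\rh,\quad
x_k^+=\frac{\theta\rh W}{A_k^+},\quad x_k^-=\frac{\theta\rl W}{A_k^-}.
\]
We have $x_k^-<\theta W<x_k^+$, and Assumption \ref{as:rho} gives
\begin{equation}\label{G}
A_k^+(x-x_k^+)\le G_k(x,y)\le A_k^-(x-x_k^-).
\end{equation}
The upper bound is the value for the \emph{left-heavy step at $x$}, which equals $\rh$ to the left of $x$ and $\rl$ to the right. The lower bound is the value for the opposite, \emph{right-heavy} step. For a continuous density and $0<x<W$, both inequalities are strict. Finally, set
\[
D(\theta)=\frac{W(\rh^2-\rl^2)\,\theta(1-\theta)}{\theta\rh+(1-\theta)\rl},\qquad
D_n=\max_{1\le k<n}D(k/n),\qquad U^*=\frac{vD_n}{\epsilon\rl}.
\]
Direct substitution gives
\begin{equation}\label{D}
A_k^-(x_k^+-x_k^-)=D(\theta),\qquad A_k^+(x_k^+-x_k^-)=D(1-\theta),\qquad D_n\le(\rh-\rl)W.
\end{equation}

\begin{lemma}\label{lem:slow}
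On the rectangle, suppose $|u_k|\le U$. Put $x_*=x_k(t_0)$ and $y_0=vt_0+\epsilon$, and for $0<h\le l-y_0$ let
\[
J=E_k(t_0+h/v)-E_k(t_0)-\int_{y_0}^{y_0+h}G_k(x_*,y)\,dy.
\]
If $\rho=\rl$ to the left of $x_*$ in the window at time $t_0$, then $J\ge-(Uh/v)(\epsilon\rl+h\rh)$. If $\rho=\rl$ to the right of $x_*$ in that window, then $J\le(Uh/v)(\epsilon\rl+h\rh)$.
\end{lemma}

\begin{proof}
Let $X_k$ be the boundary at time $t_0+h/v$. By (\ref{E}),
$J=\int_{vt_0}^{y_0+h}\int_{x_*}^{X_k(y)}\rho\,dx\,dy$.
At these heights $|X_k(y)-x_*|\le Uh/v$. On the relevant side of $x_*$, the density equals $\rl$ below $y_0$ and is at most $\rh$ above it.
\end{proof}

We now state the improved bound for the linear law.

\begin{theorem}\label{th:main}
Every collision-free run of (\ref{lin}) on $\Omega$ satisfies
\begin{equation}\label{main}
\sigma\Delta T\le\sqrt{\tfrac{n-1}{n}H(0)}\;e^{-\alpha\lambda_1T_p}
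+v\rh\int_0^{T_p}K_n(\alpha(T_p-t))\,(g_b-g_a)(vt+\epsilon)\,dt.
\end{equation}
In particular,
\begin{equation}\label{main2}
\Delta T\le\frac1\sigma\sqrt{\tfrac{n-1}{n}H(0)}\;e^{-\alpha\lambda_1T_p}
+\frac{v\rh W}{\sigma}\min\left\{\frac{C_n}{\kappa\epsilon\rl},\ \sqrt{\frac{\pi T_p}{\kappa\epsilon\rl}}\right\}.
\end{equation}
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:comp} to (\ref{dT}), using $\Phi\le F\le\rh\,(g_b-g_a)(vt+\epsilon)$. Lemma \ref{lem:kernel} then gives (\ref{main2}).
\end{proof}

\begin{remark}\label{rem:compare}
In \cite{z17}, the factor $2v$ multiplying the incoming workload in equation (9) is missing from equation (10). As a result, Theorem 3.2 there fails for large $v$. To see this, take the rectangle with equally spaced bars, and a density that is constant in the first window but gives the $n$ vertical strips unequal total workloads. Then $H(0)=0$, and the printed bound tends to zero as $v\to\infty$. But the bars move only $O(1/v)$, so $\Delta T$ has a positive limit. This concerns the arXiv text; we have not checked the corresponding formula in \cite{zxc}.

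With the factors restored and the nonnegative boundary terms removed, the energy argument of \cite{z17} gives (\ref{main}) with $\lambda_1$ replaced by a Poincar\'e constant $\lambda\le\lambda_1$, and with $K_n(\tau)$ replaced by $\frac{n-1}{n}e^{-\lambda\tau}$. By Lemma \ref{lem:kernel}, our bound is never larger. For long regions, the energy argument has coefficient at least $n(n-1)/\pi^2$ in place of $C_n$. The gain is thus a factor of at least $3n/\pi^2$.
\end{remark}

\begin{theorem}\label{th:coll}
(a) The linear law is collision-free for every $l$ if (\ref{safe}) holds with
\[
Z=\sqrt{H(0)}\,e^{-\alpha\lambda_1t_1}+\frac{nv\rh W}{3\alpha}.
\]
On the rectangle this holds, for any given start, once $\kappa$ is large enough. If also $H(0)=0$, it holds for
\[
\kappa>\kappa_0:=\frac{4\Lambda^2n^2v}{3\epsilon^2\rl}.
\]
(b) If $\kappa\le\delta^2n^2v/(8000\,\epsilon^2\rh)$, there are starts arbitrarily close to equal spacing, with arbitrarily small $H(0)$, for which some density produces a collision in a sufficiently long rectangle.
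\end{theorem}

\begin{proof}
Part (a) follows from Lemmas \ref{lem:comp}--\ref{lem:coll}. For (b) we produce a parametric resonance. Let $\rho$ depend only on $y$, with $\rho=\rho_m:=(\rl+\rh)/2$ on $[0,\epsilon]$ and $\rho(vt+\epsilon)=\rho_m(1+r(t))$. All the $a_i$ then equal one function $a(t)\le\epsilon\rh$. Since $u_i=\kappa(E_{i+1}-2E_i+E_{i-1})$, equation (\ref{E}) has solutions
\[
x_i=\frac{iW}{n}+\xi(t)\sin\frac{i\pi}{n},\qquad E_i=e(t)\sin\frac{i\pi}{n}.
\]
Here $e(0)=\epsilon\rho_m\xi(0)$, $\dot\xi=-\kappa\lambda_1e$ and $\dot e=v\rho_m(1+r)\xi+a\dot\xi$. Take $\xi(0)\ne0$ small. With $\nu^2=\kappa\lambda_1v\rho_m$ and $\chi=\kappa\lambda_1a/\nu$, we obtain
\[
\ddot\xi+\nu\chi\dot\xi+\nu^2(1+r)\xi=0.
\]
The bound on $\kappa$, together with $\lambda_1<10/n^2$ and $\rho_m\ge\rh/2$, gives $0\le\chi\le\delta/20$. Writing $(\xi,\dot\xi/\nu)=N(\cos\varphi,\sin\varphi)$ gives
\[
-\dot\varphi/\nu=1+r\cos^2\varphi+\chi\sin\varphi\cos\varphi,\qquad
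\frac{\dot N}{\nu N}=-r\sin\varphi\cos\varphi-\chi\sin^2\varphi.
\]
Choose $r=-\frac\delta4\min\{\nu t,1\}\sin2\varphi$. The equation for $\varphi$ becomes a delay equation with a bounded Lipschitz right side. Its global solution defines a density satisfying Assumption \ref{as:rho}, and $\frac23\le-\dot\varphi/\nu\le\frac43$. After time $1/\nu$, each full turn increases $\log N$ by at least
\[
\frac34\cdot\frac{\pi\delta}{8}-\frac32\cdot\frac{\pi\delta}{20}>0.
\]
Thus $\xi$ is unbounded, which is impossible in a run that stays collision-free forever.
\end{proof}

\begin{theorem}\label{th:sharp}
On the rectangle, for $\kappa>\kappa_0$, let $S(\kappa)$ be the supremum of $\Delta T$ over all densities when (\ref{lin}) starts with $H(0)=0$. Then
\[
S(\kappa)\le\frac{2nv(\rh-\rl)W}{\sigma\kappa\epsilon\rl}.
\]
With all other parameters fixed,
\begin{equation}\label{lower}
\liminf_{\kappa\to\infty}\frac{\sigma\kappa\epsilon\rl}{v}S(\kappa)\ge
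\max\left\{\frac{n(\rh-\rl)W}{12},\ C_n\rh W\frac{\Lambda^2-1}{\Lambda(\Lambda+n-1)}\right\}.
\end{equation}
In particular, for each $n$, the coefficient $C_n$ in (\ref{main2}) cannot be replaced by a smaller number depending only on $n$.
\end{theorem}

\begin{proof}
Let $Z=\max_{i,t}|z_i(t)|$. Inequality (\ref{psi}) now holds from time zero, and $\psi_i(0)\ge\epsilon\rl W/n$. Hence $w_i\ge\epsilon\rl W/(n\Lambda)-2Z$. Since $f_i\ge w_i/(\Lambda\epsilon)$,
\[
\Phi\le\rh W(1-\Lambda^{-3})+\frac{2nZ}{\epsilon}\le3(\rh-\rl)W+\frac{2nZ}{\epsilon}.
\]
Lemmas \ref{lem:comp} and \ref{lem:kernel} give $Z\le nv(\rh-\rl)W/\alpha+2n^2vZ/(3\alpha\epsilon)$. The last term is at most $Z/2$, which proves the upper bound.

For the lower bound, fix $1\le j<n$ and $x_*\in(jW/n,x_j^+)$. Divide $[0,x_*]$ into $j$ intervals of length $d$, and $[x_*,W]$ into $n-j$ intervals of length $d'$. The choice of $x_*$ means that $\rl d'<\rl d<\rh d'$. So there is a density $\rho_1(x)$ that has integral $\rl d$ on each interval and equals $\rl$ near all endpoints. Bars placed at the interior endpoints have $H(0)=0$ and remain at rest under $\rho_1$.

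Fix $\tau>0$, and for large $\kappa$ put $t_0=T_p-\tau/\alpha$ and $h=v\tau/\alpha$. Use $\rho_1$ below height $l-h$. Above it, use the left-heavy step at $x_*$, made continuous within a horizontal layer of thickness $o(h)$ and a vertical strip of width $o(1)$. Set $s=\alpha(t-t_0)\in[0,\tau]$ and $\zeta=\alpha z/v$.

By Lemmas \ref{lem:comp} and \ref{lem:kernel}, $\zeta$ is bounded uniformly in $\kappa$, and so is $u_i=v(\zeta_{i+1}-\zeta_i)/(\epsilon\rl)$. The bars therefore move only $O(1/\kappa)$, and $a_i\to\epsilon\rl$ uniformly. For $s>0$, the bounded functions $f_i$ converge to $f_i^0=\rh d$ if $i\le j$, and to $f_i^0=\rl d'$ otherwise. Let $g$ be $f^0$ minus its mean. By (\ref{dyn}) and Gronwall's inequality,
\[
\zeta(\tau)\longrightarrow\int_0^\tau e^{-sL}g\,ds\qquad(\kappa\to\infty).
\]
Put $B=A_j^-(x_*-x_j^-)$. The sum $\sum_{i\le k}g_i$ equals $Bk/j$ for $k\le j$ and $B(n-k)/(n-j)$ for $k\ge j$. The right side of (\ref{green}) is therefore
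\[
\frac Bn\left(\sum_{k\le j}\frac{k(n-k)}{j}+\sum_{k>j}\frac{(n-k)^2}{n-j}\right)=\frac{2n-j}{6}\,B.
\]
Now use $\sigma\Delta T\ge z_1(T_p)$, let $\tau\to\infty$, and then let $x_*\uparrow x_j^+$. By (\ref{D}), the left side of (\ref{lower}) is at least $(2n-j)D(j/n)/6$.

For $j=\lfloor n/2\rfloor$ we have $j/n\in[1/3,1/2]$, so $D(j/n)\ge(\rh-\rl)W/3$. This gives the first entry in (\ref{lower}), and $j=1$ gives the second. The last assertion follows by letting $\Lambda\to\infty$.
\end{proof}

Thus a large gain does not remove the worst-case error of the linear law. A relay law that uses the same information does remove it.

\begin{theorem}\label{th:zero}
On $\Omega$, suppose that (\ref{safe}) holds with $Z=0$; this is automatic on the rectangle. If
\[
U\ge\frac{v\Lambda W}{\epsilon}+\frac{\sum_i|z_i(0)|}{2\epsilon\rl\min\{t_1,T_p\}},
\]
then (\ref{relay}) with $q_i=m_i$ is collision-free and gives $\Delta T=0$.
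\end{theorem}

\begin{proof}
Let $P=\max_A\sum_{i\in A}z_i=\frac12\sum_i|z_i|$, where $A$ ranges over all sets of agents. When $P>0$, the maximum is attained by the nonempty proper set $A=\{i:z_i>0\}$. Every edge leaving $A$ carries workload out of it at rate at least $\epsilon\rl U$. Hence, before a collision and almost everywhere on $\{P>0\}$,
\[
\dot P\le v\rh W-\epsilon\rl U\le-\frac{P(0)}{\min\{t_1,T_p\}}.
\]
So $P$ vanishes from time $\min\{t_1,T_p\}$ onward. Lemma \ref{lem:coll} with $Z=0$ excludes collisions.
\end{proof}

The next two theorems treat an arbitrary speed limit on the rectangle. For (\ref{q}), call the start \emph{balanced} if all $p_i(0)$ are equal. There is exactly one such start. It consists of the $n$-quantiles of the positive function $x\mapsto\beta+\int_0^\epsilon\rho(x,y)\,dy$, and so depends only on the first window.

\begin{theorem}\label{th:relay}
On the rectangle, let $U>0$ and $\beta=\max\{vD_n/U-\epsilon\rl,\,0\}$. From a balanced or equally spaced start, the law (\ref{relay})--(\ref{q}) has a unique solution, is causal and length-independent, and satisfies $\gamma_i(t)\ge W/(n\Lambda^2)$. From a balanced start,
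\begin{equation}\label{relaybound}
\Delta T\le\frac{(1-\Lambda^{-2})W}{n\sigma}\max\left\{\frac{vD_n}{U}-\epsilon\rl,\ 0\right\}.
\end{equation}
From equal spacing, the same bound holds after adding $\epsilon(\rh-\rl)W/(n\sigma)$.
\end{theorem}

\begin{proof}
Both starts satisfy $x_i^-<x_i(0)<x_i^+$. For the balanced start, this follows from the equation
\[
\int_0^\epsilon G_i(x_i(0),y)\,dy+\beta\Big(x_i(0)-\frac{iW}{n}\Big)=0
\]
and the strict inequalities in (\ref{G}). Consider the maximal time interval on which $x_i^-<x_i<x_i^+$ for all $i$ and the clearances are positive. On this interval, $|G_i(x_i,y)|\le D_n$ by (\ref{G}) and (\ref{D}).

\emph{The $q_i$ remain equal.} Let $\bar q$ be their mean, and put
\[
Q_i=\sum_{j\le i}(q_j-\bar q)=E_i(t)-E_i(0)+\beta\big(x_i(t)-x_i(0)\big).
\]
By (\ref{E}), $\dot Q_i=vG_i(x_i,vt+\epsilon)+(a_i+\beta)u_i$. For $V=\frac12\sum_i(q_i-\bar q)^2$, summation by parts gives
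\[
\dot V=-\sum_{i<n}(q_{i+1}-q_i)\dot Q_i
\le-\big((\epsilon\rl+\beta)U-vD_n\big)\sum_{i<n}|q_{i+1}-q_i|\le0.
\]
Since $V(0)=0$, all $Q_i$ vanish. Thus $u_i=-vG_i(x_i,vt+\epsilon)/(a_i+\beta)$ almost everywhere.

\emph{The bars stay in their intervals.} This formula and (\ref{G}) imply
\[
-\frac{v\Lambda}{\epsilon}(x_i-x_i^-)\le\dot x_i\le\frac{v\Lambda}{\epsilon}(x_i^+-x_i).
\]
Neither endpoint can be reached in finite time.

\emph{The bars stay apart.} Since the $q_i$ are equal and $\sum_i\gamma_i=W$, we have $\dot p_i=vF/n$. Put $\tilde w_i=w_i+\beta\gamma_i=p_i-c_i$. Then $(\epsilon\rl+\beta)\gamma_i\le\tilde w_i\le(\epsilon\rh+\beta)\gamma_i$, and
\[
\dot{\tilde w}_i=\frac{vF}{n}-vb_i\ge\frac{v\rl W}{n}-\frac{v\rh}{\epsilon\rl+\beta}\,\tilde w_i.
\]
For either start, $\tilde w_i(0)\ge(\epsilon\rl+\beta)W/n$. Therefore $\tilde w_i\ge(\epsilon\rl+\beta)W/(n\Lambda)$, and $\gamma_i\ge W/(n\Lambda^2)$. The maximal interval is consequently all of $[0,T_p]$.

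\emph{The error.} With $\bar p$ the mean of the $p_i$, equality of the $q_i$ says that
\[
z_i(t)=p_i(0)-\bar p(0)+\beta\big(W/n-\gamma_i(t)\big).
\]
The difference $p_i(0)-\bar p(0)$ is zero for the balanced start, and at most $\epsilon(\rh-\rl)W/n$ for equal spacing. The lower bound on $\gamma_i$ gives both error estimates.

\emph{Uniqueness and causality.} Let $Y_i(t)=v\int_0^tG_i(x_i(s),vs)\,ds$. The identity $Q_i=0$ says that
\[
Y_i(t)+\int_{vt}^{vt+\epsilon}G_i(x_i(t),y)\,dy+\beta x_i(t)
\]
is constant. Since $\rl\le\partial_xG_i\le\rh$, this determines $x_i$ as a Lipschitz function of $Y_i$. The equation $\dot Y_i=vG_i(x_i,vt)$ then has at most one solution. Up to time $t$, these equations involve neither $l$ nor the density above height $vt+\epsilon$.
\end{proof}

\begin{theorem}\label{th:opt}
Consider the rectangle and causal laws with speed limit $U$.

(a) There exist a length-independent law and a number $l_0$ such that $\Delta T=0$ for all densities and all $l\ge l_0$ if and only if $U\ge U^*$.

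(b) Let $\mathcal E(U)$ be the infimum, over all causal laws, of $\sup_\rho\Delta T$. If $l\ge2\epsilon$ and $U\le U^*/12$, then
\[
\frac{R}{288}\le\mathcal E(U)\le2R,\qquad
R=\frac{(\rh-\rl)W}{n\sigma}\min\left\{l,\ \frac{\delta vW}{U}\right\}.
\]
\end{theorem}

\begin{proof}
We will continue a given density above some height by a step function. Such a continuation can be approximated arbitrarily well in $L^1$ by densities that satisfy Assumption \ref{as:rho} and are unchanged up to that height. The integral of $G_k(x_*,y)$ in Lemma \ref{lem:slow} changes by at most the $L^1$ error.

(a) Sufficiency follows from (\ref{relaybound}). Suppose that such a law exists with $U<U^*$, and choose $k$ with $D(k/n)=D_n$. For every density, the law has $z(t)=0$, and hence $E_k(t)=0$, whenever $vt+\epsilon\ge l_0$.

Take a density $\rho_1(x)$ equal to $\rl$ on $[0,x_k^+]$ and to $\rh$ on $[x_k^++\eta,W]$. The corresponding function $G_k(x)$ has derivative $\rho_1\ge\rl$, and $0<G_k(x_k^+)\le(\rh-\rl)\eta$. Its unique zero therefore lies below $x_k^+$ and tends to $x_k^+$ as $\eta\to0$. For large $t$, (\ref{E}) becomes
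\[
0=vG_k(x_k)+\epsilon\frac{d}{dt}G_k(x_k),
\]
so $x_k(t)$ converges to this zero. By (\ref{D}), we can choose $\eta$ small and then $t_0$ large so that $vt_0+\epsilon\ge l_0$ and $x_*=x_k(t_0)$ satisfies
\[
x_*<x_k^+,\qquad B:=A_k^-(x_*-x_k^-)>U\epsilon\rl/v.
\]
Above height $vt_0+\epsilon$, continue with an approximation of the left-heavy step at $x_*$. By causality, the run up to $t_0$ is unchanged. Lemma \ref{lem:slow} gives
\[
E_k(t_0+h/v)\ge h\Big(B-\frac Uv(\epsilon\rl+h\rh)\Big)-\eta',
\]
where $\eta'$ is the approximation error. The right side is positive if first $h$ and then $\eta'$ are small. This is a contradiction.

(b) Stationary, equally spaced bars give $\Delta T\le(\rh-\rl)Wl/(n\sigma)$. By (\ref{relaybound}), (\ref{D}) and $1-\Lambda^{-2}\le2\delta$, the relay law gives $\Delta T\le2\delta v(\rh-\rl)W^2/(n\sigma U)$. The better of these two laws proves the upper bound.

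For the lower bound, fix any causal law. Put
\[
k=\lfloor n/2\rfloor,\qquad \theta=k/n,\qquad h=\min\Big\{\frac l2,\frac{\delta vW}{24U}\Big\},\qquad t_0=T_p-\frac hv\ge0.
\]
Let $\rho=\rl$ up to height $l-h$. This determines $x_*=x_k(t_0)$ and $E_k(t_0)$. Continue with an approximation of either the left-heavy or the right-heavy step at $x_*$, with $L^1$ error at most $\eta'$. Let $E^+$ and $E^-$ be the resulting values of $E_k(T_p)$. For the two steps, the values of $G_k(x_*,y)$ differ by
\[
(\rh-\rl)\big((1-\theta)x_*+\theta(W-x_*)\big)\ge(\rh-\rl)W/3.
\]
The assumption $U\le U^*/12$ gives $2U\epsilon\rl/v\le(\rh-\rl)W/6$. The choice of $h$ gives $2Uh\rh/v\le(\rh-\rl)W/12$. Applying Lemma \ref{lem:slow} to both continuations yields
\[
E^+-E^-\ge\frac{h(\rh-\rl)W}{12}-2\eta'.
\]
If $M$ is the worst-case error of the law, then $E^+\le k\sigma M$ and $-E^-\le(n-k)\sigma M$. Letting $\eta'\to0$, we obtain $M\ge h(\rh-\rl)W/(12n\sigma)\ge R/288$.
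\end{proof}

\begin{remark}\label{rem:straight}
Theorem \ref{th:relay} extends to every $\Omega$ if the bars may bend with the boundary. The coordinate $\tilde x=W(x-g_a(y))/(g_b(y)-g_a(y))$ maps $\Omega$ to the rectangle. Workloads are preserved by the density $\rho\,(g_b-g_a)/W$, which lies in $[\rl W_0/W,\rh]$. The theorem applies with these bounds to bars of constant $\tilde x$, with speeds and clearances measured in $\tilde x$.
\end{remark}

\section{Numerical Example}\label{sec:num}

We evaluate the formulas at the parameters used in \cite{z17}; no simulation is involved. They are $n=5$, $l=10$, $\epsilon=0.01$, $v=8$, $\sigma=6$, $\rl=1$ and $\rh=2$. The region has constant width $W=5$, so Remark \ref{rem:straight} leaves the density bounds unchanged. Here $D_5=18/7$ and $U^*\approx2057.1$. For bars parallel to the boundary and a balanced start, (\ref{relaybound}) gives the following guarantees.

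\begin{center}
\begin{tabular}{lcccc}\hline
Speed limit $U$ relative to the boundary & $8$ & $20$ & $100$ & $\ge U^*$\\
Upper bound on $\Delta T$ & $0.33$ & $0.13$ & $0.025$ & $0$\\ \hline
\end{tabular}
\end{center}

These values hold for every continuous density with values in $[1,2]$ and for every length, and all clearances are at least $0.25$. Starting from equal spacing adds less than $0.002$.

For comparison, \cite{z17} observes $\Delta T=0.18$ for one density under the linear law with $\kappa=1$. The bound $0.88$ reported there comes from the formula discussed in Remark \ref{rem:compare}. At this gain, both (\ref{main}) and the repaired energy bound are about $13$, so neither is informative. On a long rectangle with the same parameters, Theorem \ref{th:coll}(b) shows that the linear law can produce collisions for every $\kappa\le31$.

\section{Conclusions}\label{sec:con}

For collision-free runs of the linear law, the persistent part of the time error is at most linear in the number of agents. This order is attained on rectangles at large gain. A sufficiently fast relay law removes the error when the side boundaries vary little over one bar length. On rectangles, we found the exact zero-error speed for length-independent laws and the order of the minimax error for $U\le U^*/12$ and $l\ge2\epsilon$. The minimax error for $U^*/12<U<U^*$ remains open. The relay results assume ideal continuous-time switching, and the effects of sampling and communication delay also remain to be studied.

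\end{document}
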